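# A limit cycle of the feasible direction interior point algorithm for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible direction interior point algorithm of Aroztegui, Herskovits, Roche and Bazán was analysed under the assumption that the multiplier matrix commutes with the constraint matrix. Its implementation uses a noncommuting update and relies on restarts for global convergence. We show that the convergence theorem cannot be extended to this implementation, even for linear problems. For every choice of the parameters we construct a smallest eigenvalue problem of order 263, in suitable affine coordinates, and a starting point from which no restart ever takes place. Every direction is a strict descent direction, every unit step is accepted, and all the assumptions other than commutativity hold. Nevertheless, in exact arithmetic the iterates approach a cycle of seven points, none of which is stationary. We do not claim that this behaviour is stable under perturbations. We also prove that one additional restart test guarantees a stationary accumulation point when the level set is compact and consists of regular points.

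**Keywords** semidefinite programming, feasible directions, interior-point methods, global convergence, counterexample.

## 1 Introduction

This paper examines the limits of a convergence theorem for the problem

$$\min_x f(x)\quad\text{s.t. } x\in\mathbb R^n,\ G(x)\preceq0, \tag{1}$$

where $f$ is a smooth real function and $G$ is a smooth function with values in the symmetric matrices of order $m$.

Aroztegui, Herskovits, Roche and Bazán [2] extended to (1) the feasible direction interior point algorithm of Herskovits [5]. Among related methods we mention those of Roche, Herskovits, Bazán and Zúñiga [13] and of Li, Yang and Jian [7], and the second-order cone version of Canelas, Carrasco and López [3].

The main theorem of [2] states that accumulation points are stationary, provided that the multiplier matrix $\Lambda$ commutes with $G(x)$ at each iteration. The implementation uses another update, called Rule 1, which shifts the Newton estimate of the multiplier by a multiple of the identity. On the structural problems of [2, Table 2], Rule 1 needs 12 to 26 iterations, while the commuting choice $\Lambda=\mu I$ needs 40 to 471. Since Rule 1 violates the commutativity assumption, the method is restarted with $\Lambda=I$ after a bad direction or a short step. According to [2, Section 5], these restarts ensure global convergence. We know of no proof of this assertion and of no earlier counterexample.

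The linear systems of the method are those of the direction of Alizadeh, Haeberly and Overton [1]. They can be singular for noncommuting matrices, see Todd, Toh and Tütüncü [15]. A condition that excludes this is given by Shida, Shindoh and Kojima [14]. Muramatsu [10] and Muramatsu and Vanderbei [11] showed that affine scaling methods can converge to nonoptimal points of linear semidefinite programs. Singular systems and vanishing steps, however, are events that a restart can detect.

Descent methods that circle a polygon are known in unconstrained minimization, from the examples of Powell [12], Dai [4] and Mascarenhas [9]. Jarre and Toint [6] give failures of Newton's method on convex functions. We borrow from these works the idea of choosing the iterates first and the problem afterwards. There, a nonlinear objective is fitted to the iterates. Here the objective, the constraint and the quasi-Newton matrix leave no such freedom: the first two are affine and the third is a constant multiple of the identity.

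We prove that the implemented algorithm can fail on a problem of the form

$$\min\ \langle\mathbf C,\mathbf X\rangle\quad\text{s.t. } \operatorname{tr}\mathbf X=T,\ \mathbf X\succeq0. \tag{2}$$

The failure occurs with strict descent and unit steps. Hence no choice of the threshold for short steps prevents it.

Section 2 collects notation and two lemmas. Section 3 recalls the algorithm and states the main theorem. The cycle is built in Section 4, and a run that approaches it in Section 5. Section 6 gives a restart test that restores convergence, and Section 7 concludes.

## 2 Notation and basic concepts

### 2.1 Notation

The space $\mathbb S^m$ of symmetric matrices carries the inner product $\langle A,M\rangle=\operatorname{tr}(AM)$. A star denotes the adjoint of a linear map. We write

$$L_AM=A\circ M=\tfrac12(AM+MA).$$

If $A\succ0$, then $L_A$ is self-adjoint and positive definite, and $L_A^{-1}M=\int_0^\infty e^{-tA/2}Me^{-tA/2}dt$. Thus $L_A^{-1}$ preserves the orders $\prec$ and $\preceq$, and $L_A^{-1}I=A^{-1}$.

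For $\gamma\in(0,1)$, we denote by $O_\gamma$ the Banach space of sequences $(b^k)_{k\ge0}$ with $\sup_k\gamma^{-k}\|b^k\|<\infty$. The subspace where $\gamma^{-k}b^k\to0$ is $o_\gamma$. The terms lie in a finite-dimensional space that will be clear from the context.

### 2.2 Definitions

The following definitions are equivalent to those of [2].

**Definition 1** A feasible point $x$ is *regular* if $Y=0$ is the only symmetric matrix with $DG(x)^*Y=0$ and $G(x)Y=0$.

**Definition 2** A regular point $x$ is *stationary* if some symmetric $Y$ satisfies $\nabla f(x)+DG(x)^*Y=0$ and $G(x)Y=0$. No sign is imposed on $Y$.

### 2.3 Some technical results

**Lemma 1** *Let $\mathbb U$ be a subspace of a Euclidean space $\mathbb V$. Let $\mathcal B_0:\mathbb U\to\mathbb V$ be linear, with $\langle\mathcal B_0V,V'\rangle$ symmetric and positive definite on $\mathbb U$. Let $\mathcal T_1,\dots,\mathcal T_N$ be operators on $\mathbb V$ such that all $\mathcal B_0+\mathcal T_k$ and $\mathcal B_0+\mathcal T_k^*$ are injective on $\mathbb U$. Then $\mathcal B_0$ has a self-adjoint positive definite extension $\mathcal B$ to $\mathbb V$ for which all $\mathcal B+\mathcal T_k$ are nonsingular.*

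*Proof* In block form on $\mathbb U\oplus\mathbb U^\perp$, a self-adjoint extension is determined by its last diagonal block, which is free. The extension is positive definite when this block is large. So the positive definite extensions form a nonempty open subset of an affine space. It suffices to show that no polynomial $\det(\mathcal B+\mathcal T_k)$ vanishes identically on that space.

Fix $k$ and choose $\mathcal B$ so that $\mathcal M=\mathcal B+\mathcal T_k$ has maximal rank. If $\mathcal M$ is singular, take nonzero $V\in\ker\mathcal M$ and $V'\in\ker\mathcal M^*$. By hypothesis neither lies in $\mathbb U$, so some $H\in\mathbb U^\perp$ is orthogonal to neither. Then $H$ is not in the range of $\mathcal M$. The kernel of $\mathcal M+\langle H,\cdot\rangle H$ is therefore $\ker\mathcal M\cap H^\perp$, which is smaller than $\ker\mathcal M$. This contradicts maximality. □

**Lemma 2** *Let $0<c_1<\mu$ and $\gamma=1/(1+c_1)$. The real sequences*

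$$p^0(c)=-c/\mu,\qquad p^k(c)=-c\,(1-c/\mu)(1+c)^{-k}\quad(k\ge1), \tag{3}$$

*with $c\in(c_1,\mu)$, span a dense subspace of $o_\gamma$.*

*Proof* A continuous functional on $o_\gamma$ is given by numbers $\psi_k$ with $\sum|\psi_k|\gamma^k<\infty$. If it annihilates the sequences (3), then

$$\psi_0/\mu+(1-c/\mu)\sum_{k\ge1}\psi_k(1+c)^{-k}=0,\qquad c\in(c_1,\mu).$$

Letting $c\to\mu$ gives $\psi_0=0$. The remaining power series in $1/(1+c)$ vanishes on an interval, so all $\psi_k$ are zero. □

## 3 Description of the algorithm and of the result

Let $\Omega_a=\{x:G(x)\preceq0,\ f(x)\le a\}$. The assumptions of [2], with their original numbers, are these.

1. For some $a$, the set $\Omega_a$ is compact and has nonempty interior.
2. $G\prec0$ in the interior of $\Omega_a$.
3. $f$ and $G$ have Lipschitz first derivatives.
4. All Karush-Kuhn-Tucker points are regular.
5. $\Lambda$ commutes with $G(x)$ at every iteration.
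6. The eigenvalues of $\Lambda$ stay in a compact subset of $(0,\infty)$.
7. The eigenvalues of the symmetric matrix $B$ stay in an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.

### 3.1 The statement of the algorithm

The parameters are $\xi,\eta,\nu\in(0,1)$ and $\varphi,\lambda^I>0$. An iteration starts from $x$ with $G(x)\prec0$, and from $\Lambda\succ0$ and $B\succ0$.

**Step 1.** Solve the two systems

$$Bd_0+DG(x)^*\Lambda_0=-\nabla f(x),\qquad \Lambda\circ DG(x)d_0+G(x)\circ\Lambda_0=0, \tag{4}$$

$$Bd_1+DG(x)^*\Lambda_1=0,\qquad \Lambda\circ DG(x)d_1+G(x)\circ\Lambda_1=-\Lambda. \tag{5}$$

Their common matrix is called $W$. Stop if $d_0=0$. Otherwise put $d=d_0+\rho d_1$, where

$$\rho=\min\Big\{\varphi\|d_0\|^2,\ (\xi-1)\frac{d_0^\top\nabla f}{d_1^\top\nabla f}\Big\} \tag{6}$$

if $d_1^\top\nabla f>0$, and $\rho=\varphi\|d_0\|^2$ if not.

**Step 2.** Let $t$ be the largest of $1,\nu,\nu^2,\dots$ with $G(x+td)\prec0$ and $f(x+td)\le f(x)+t\eta\,d^\top\nabla f(x)$.

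**Step 3.** Replace $x$ by $x+td$, update $B$, and apply *Rule 1*:

$$\Lambda:=\Lambda_0+\max\{0,\lambda^I-\lambda_{\min}(\Lambda_0)\}\,I.$$

**Restarts.** The matrix $\Lambda$ is reset to $I$ if $d$ is not a feasible descent direction, and after any step with $t<0.01$.

In [2] the first multiplier is $\Lambda=I$, and $B=10^{-6}I$ is used for linear problems.

### 3.2 The statement of the main theorem

To write (2) in the form (1), take $n=m(m+1)/2-1$ and an affine bijection $x\mapsto\mathbf X(x)$ from $\mathbb R^n$ onto the symmetric matrices of trace $T$. Put $f=\langle\mathbf C,\mathbf X\rangle$ and $G=-\mathbf X$.

Assumptions 1 to 3 hold for large $a$. The kernel of $DG^*$ consists of the multiples of $I$, and $\mathbf X\ne0$. So every feasible point is regular, and Assumption 4 holds too.

**Theorem 1** *Let $\xi,\eta,\nu\in(0,1)$ and $\varphi,\lambda^I,\beta,\mu,T>0$ be arbitrary, and let $m=263$. There exist $\mathbf C\in\mathbb S^m$, a parametrization $\mathbf X(x)$ and a strictly feasible $x^0$ with the following property. With $B=\beta I$ and initial multiplier $\mu I$, the algorithm generates an infinite sequence such that:*

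*(i) at every iteration $d_0^\top\nabla f<0$, $d^\top\nabla f<0$ and $t=1$, so that no restart occurs;*

*(ii) Assumptions 1–4, 6 and 7 hold, and the matrices $W^{-1}$ are bounded;*

*(iii) the sequence $(x^k)$ has exactly seven accumulation points, none of them is stationary, and $\inf_k\|d_0^k\|>0$.*

The role of Assumption 5 is seen in the following consequence of (4):

$$-d_0^\top\nabla f=d_0^\top Bd_0+\langle\Lambda_0,L_\Lambda^{-1}L_{-G}\Lambda_0\rangle. \tag{7}$$

For commuting matrices the last term is nonnegative. We first build a periodic orbit on which it cancels the preceding term exactly. We then add scalar blocks that tend to zero. They lead the method towards this orbit and supply a strict decrease at each iteration.

### 3.3 Matrix form of the iteration

Two scalings simplify the proof. Multiplying $\mathbf C,\beta,\mu,\lambda^I$ by a common positive factor leaves the points produced by Steps 1–3 unchanged. Replacing $\mathbf X(x)$ by $\tau^2\mathbf X(x/\tau)$ multiplies $x^k,d_0,d$ by $\tau$ and $T$ by $\tau^2$, and leaves $\Lambda$ and $\Lambda_0$ unchanged. We may therefore choose $\lambda^I$ and $T$ as convenient, provided that $\beta$ and $\mu$ remain arbitrary.

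Let $\mathcal P$ be a self-adjoint operator on $\mathbb S^m$ that is positive definite on the traceless matrices. We can choose the linear part $\mathcal A$ of $\mathbf X(x)$ so that $\mathcal A^*\mathcal P\mathcal A=\beta I$. Boldface will denote matrices of order $m$. With $\mathbf D=\mathcal Ad_0$, $\mathbf D'=\mathcal Ad_1$ and $\mathbf Z=\Lambda_0$, the systems (4) and (5) become

$$\mathbf Z=\mathbf C+\mathcal P\mathbf D+\zeta I,\qquad \boldsymbol\Lambda\circ\mathbf D+\mathbf X\circ\mathbf Z=0,\qquad\operatorname{tr}\mathbf D=0, \tag{8}$$

$$\boldsymbol\Lambda\circ\mathbf D'+\mathbf X\circ(\mathcal P\mathbf D'+\zeta'I)=\boldsymbol\Lambda,\qquad\operatorname{tr}\mathbf D'=0, \tag{9}$$

with unknown scalars $\zeta,\zeta'$. Also $\beta\|d_0\|^2=\langle\mathbf D,\mathcal P\mathbf D\rangle$. Our task is to construct $\mathbf C$, $\mathcal P$ and $\mathbf X^0$.

## 4 Construction of the cycle

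### 4.1 Tracks

**Definition 3** A *track* is a sequence $(S_k,Y_k)$ of pairs of symmetric matrices, indexed modulo 7, with $S_k\succ0$, $Y_k\succ-I$ and

$$(Y_{k-1}+I)\circ(S_{k+1}-S_k)+S_k\circ Y_k=0. \tag{10}$$

It *rests* at step $k$ if $S_{k+1}=S_k$, in which case $Y_k=0$. Its *correlation* $g\in\mathbb R^7$ and the *asymmetry* of $g$ are

$$g_l=\sum_k\langle Y_k,S_{k+l+1}-S_{k+l}\rangle,\qquad \alpha(g)=(g_1-g_{-1},\ g_2-g_{-2},\ g_3-g_{-3}).$$

Multiplying all $S_k$ by a positive *weight* gives another track, and multiplies $g$ by that weight.

We use seven scalar tracks. The number $\ell\in(0,1/2)$ is fixed in Lemma 4.

| Track | $S_0,\dots,S_6$ | Nonzero $Y_k$ | $6\alpha$ |
|---|---|---|---|
| $E_0$ | $1,2-\ell,2-\ell,1,1,1,1$ | $Y_0=\ell-1,\ Y_2=\frac{1-\ell}{2-\ell}$ | not needed |
| $E_1$ | $2,3,2,2,2,2,2$ | $Y_0=-\frac12,\ Y_1=\frac16$ | $(2,0,0)$ |
| $E_2$ | $2,3,3,2,2,2,2$ | $Y_0=-\frac12,\ Y_2=\frac13$ | $(0,1,0)$ |
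| $E_3$ | $2,3,3,3,2,2,2$ | $Y_0=-\frac12,\ Y_3=\frac13$ | $(0,0,1)$ |
| $E_4$ | $2,3,3,3,3,2,2$ | $Y_0=-\frac12,\ Y_4=\frac13$ | $(0,0,-1)$ |
| $E_5$ | $2,3,3,3,3,3,2$ | $Y_0=-\frac12,\ Y_5=\frac13$ | $(0,-1,0)$ |
| $E_6$ | $2,3,4,4,2,2,2$ | $Y_0=-\frac12,\ Y_1=-\frac16,\ Y_3=\frac12$ | $(-2,-1,3)$ |

Every scalar track has $g_0\le0$. The next lemma, which is where noncommutativity enters, gives tracks with $g_0>0$. All our tracks have the following property.

**(P)** The track rests at least once in any three consecutive steps. If it does not rest at step $k$, then $Y_{k-1}\preceq0$.

**Lemma 3** *For $j=3,4$ there is a track $N_j$ of order 2, with property (P), whose correlation is arbitrarily close to the vector with entries $g_0=1$, $g_j=-1$ and zeros elsewhere.*

*Proof* For $0<\delta<1/8$ and $0<\theta<1$, let

$$K=\begin{bmatrix}4\delta^2&-\delta\\-\delta&1/2\end{bmatrix},\quad \Sigma=\begin{bmatrix}\theta&0\\0&1\end{bmatrix},\quad Q=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\quad R=L_{2I-K}^{-1}\Sigma.$$

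Since $\det K=\delta^2$ and $0<\operatorname{tr}K<1$, we have $0\prec K\prec I$. Hence $0\prec R\preceq(2I-K)^{-1}\prec I$. Put

$$S_0=\Sigma,\qquad S_1=\dots=S_j=Q,\qquad S_{j+1}=\dots=S_6=R.$$

Equation (10) holds with

$$Y_6=K-I,\qquad Y_0=-L_\Sigma^{-1}\big(K\circ(Q-\Sigma)\big),\qquad Y_j=I-L_Q^{-1}R,$$

and the other $Y_k$ zero. We have $-I\prec Y_6\prec0$. Also $Y_j\succ-I$, because $L_Q^{-1}R\prec Q^{-1}\preceq2I$. The entries of $Y_0$ are

$$(Y_0)_{11}=\frac{\delta/2-4\delta^2(1-\theta)}{\theta},\qquad (Y_0)_{22}=\frac\delta2,\qquad (Y_0)_{12}=\frac{\delta(1-\theta)-2\delta^2-1/4}{1+\theta}.$$

Fix $\delta$ and let $\theta\to0$. Then $(Y_0)_{11}\to+\infty$, while every other entry of the $Y_k$ and $S_k$ stays bounded. Thus $Y_0\succ0$ for small $\theta$, and we have a track with property (P).

Give this track the weight $1/(Y_0)_{11}$. As $\theta\to0$, its correlation tends to the vector with entries $g_0=1$, $g_j=r_\delta-1$, $g_6=-r_\delta$ and zeros elsewhere. Here $r_\delta$ is the value of $R_{11}$ at $\theta=0$. Finally, $r_\delta\to0$ as $\delta\to0$, since $R$ tends to $\operatorname{diag}(0,2/3)$. □

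**Lemma 4** *The tracks $N_3,N_4$, the number $\ell$ and positive weights for $E_0,\dots,E_6$ can be chosen so that:*

*(a) the sum $g$ of the nine correlations gives a symmetric matrix $(g_{k-j})$ that is positive definite on $\{v\in\mathbb R^7:\sum v_j=0\}$;*

*(b) apart from $Y_0$ in $E_0$, all the matrices $Y_k$ satisfy $Y_k\succ(\ell-1)I$.*

*Proof* Let $g^*$ have entries $g_0^*=2$, $g_3^*=g_4^*=-1$ and zeros elsewhere. Its matrix is symmetric, with quadratic form $\sum_j(v_{j+3}-v_j)^2$. This form vanishes only on constant vectors. So (a) holds whenever $g$ is close to $g^*$ and $\alpha(g)=0$.

The asymmetries of $E_1,\dots,E_6$ span $\mathbb R^3$, and their combination with coefficients $1,2,1,4,1,1$ is zero. Hence every small vector of $\mathbb R^3$ is a combination of them with small positive coefficients.

Choose $N_3,N_4$ with total correlation close to $g^*$. Next choose $\ell$ small enough for (b), and give $E_0$ a small weight. Finally, cancel the remaining asymmetry with small positive weights for $E_1,\dots,E_6$. Weights do not affect (b). □

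### 4.2 The periodic orbit and its entrance

From now on $\lambda^I=\ell$. Let $(\bar X^k,\bar Z^k)$ be the direct sum of the nine weighted tracks, each taken with all seven shifts of its index. These matrices have order $7(4+7)=77$. The space $\mathbb V$ of symmetric matrices with this block pattern has dimension $7(6+7)=91$. By Lemma 4(b), the smallest eigenvalue of $\bar Z^k$ is simple and equals $\ell-1$. Rule 1 therefore maps $\bar Z^k$ to $\bar Z^k+I$.

Put $\bar D^k=\bar X^{k+1}-\bar X^k$ and $C=\frac17\sum_{k=0}^6\bar Z^k$. Summing over the shifts, and using $\sum_lg_l=0$, gives

$$\langle\bar Z^j,\bar D^k\rangle=g_{k-j},\qquad \langle C,\bar D^k\rangle=0,\qquad \operatorname{tr}\bar D^k=0. \tag{11}$$

Moreover $C\ne0$, since its entries on the copies of $E_1$ equal $-1/21$.

We now modify the pair of index $0$, so that the first multiplier can be $\mu I$. Let $\hat Z^0$ equal $\bar Z^0$ on the blocks where $\bar Z^0\preceq0$, and zero on the others. Define

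$$\hat X^0=L_{I-\hat Z^0/\mu}^{-1}\bar X^1\succ0,\qquad (\hat X^k,\hat Z^k)=(\bar X^k,\bar Z^k)\quad(k\ge1).$$

Put $\hat D^k=\hat X^{k+1}-\hat X^k$, $\hat\Lambda^0=\mu I$ and $\hat\Lambda^{k+1}=\hat Z^k+I$. Then

$$\hat\Lambda^k\circ\hat D^k+\hat X^k\circ\hat Z^k=0\qquad(k\ge0). \tag{12}$$

For $k=0$ this is the definition of $\hat X^0$. For $k=1$ it holds because, by (P), the modified blocks rest at step 1. For $k\ge2$ it is (10). The smallest eigenvalue of $\hat Z^0$ is still simple and equal to $\ell-1$. In particular, (12) shows that no $\hat D^k$ is zero.

**Proposition 1** *There is a self-adjoint positive definite operator $\mathcal B$ on $\mathbb V$ such that $\bar Z^k=C+\mathcal B\bar D^k$ for all $k$, and such that*

$$\mathcal M_k=\mathcal B+L_{\hat X^k}^{-1}L_{\hat\Lambda^k}$$

*is nonsingular for all $k\ge0$.*

*Proof* Let $\mathbb U$ be the span of the $\bar D^j$. These matrices sum to zero, so each $V\in\mathbb U$ can be written as $\sum v_j\bar D^j$ with $\sum v_j=0$. By (11) and Lemma 4(a), this representation is unique, and $\mathcal B_0V=\sum v_j\bar Z^j$ defines a symmetric positive definite form on $\mathbb U$. Also $\mathcal B_0\bar D^k=\bar Z^k-C$.

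We apply Lemma 1 to $\mathcal T_k=L_{\hat X^k}^{-1}L_{\hat\Lambda^k}$ for $1\le k\le8$. On a scalar block, $\mathcal T_k$ and $\mathcal T_k^*$ act in the same way. Suppose that $(\mathcal B_0+\mathcal T_k)V$ vanishes on all the scalar blocks.

For $1\le r\le5$, consider the copy of $E_r$ that rises at step $k$. The corresponding entry does not depend on the weight, and equals

$$-\tfrac12v_k+Y_rv_{k+r}+\tfrac12(v_k-v_{k+r})=(Y_r-\tfrac12)v_{k+r}.$$

Hence $v_{k+1}=\dots=v_{k+5}=0$. On the copy of $E_1$ that rises at step $k-1$, the entry is

$$-\tfrac12v_{k-1}+\tfrac16v_k+\tfrac16(v_{k-1}-v_k)=-\tfrac13v_{k-1}.$$

These formulas also hold for $k=1$, since $\hat Z^0=\bar Z^0$ on the blocks used. Thus $v_{k-1}=0$, and $\sum v_j=0$ gives $V=0$.

Lemma 1 now provides $\mathcal B$. The operators $\mathcal M_k$ are periodic for $k\ge2$, and $\mathcal M_0=\mathcal B+\mu L_{\hat X^0}^{-1}$ is positive definite. □

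## 5 Failure of global convergence

The objective is constant on the orbit just constructed, and the deflection $\rho d_1$ has been ignored. Strict descent forces $\rho>0$, and this perturbs an orbit that may be unstable. We first show that such perturbations can be compensated.

### 5.1 Control of the linearized iteration

Consider the following iteration on $\mathbb V$, with an input $h^k\in\mathbb V$:

$$\begin{gathered}Z^k=C+\mathcal BD^k+h^k,\qquad \Lambda^k\circ D^k+X^k\circ Z^k=0,\qquad X^{k+1}=X^k+D^k,\\ \Lambda^{k+1}=Z^k+\sigma^{k+1}I,\qquad \sigma^{k+1}=\ell-\lambda_{\min}(Z^k).\end{gathered} \tag{13}$$

It starts from $X^0=\hat X^0$ and $\Lambda^0=\mu I$. Put $F_0=C+\mathcal B\hat D^0-\hat Z^0$. By (12), the sequence $(\hat X^k,\hat Z^k)$ solves (13) with $h^0=-F_0$ and $h^k=0$ for $k\ge1$.

Let $u^0=0$ and $u^k=(X^k-\hat X^k,\ Z^{k-1}-\hat Z^{k-1})$ for $k\ge1$. By Proposition 1 and the simplicity of the smallest eigenvalue, $u^{k+1}$ is a smooth function of $(u^k,h^k)$ near this solution. Call its partial derivatives $J_k$ and $H_k$, with $J_0=0$. They are periodic for $k\ge2$.

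Fix $c_1\in(0,\mu)$ so that $\gamma=1/(1+c_1)$ satisfies

$$\gamma>\max\{1-\ell,\ 1-\xi\}, \tag{14}$$

and so that $J_8J_7\cdots J_2$ has no eigenvalue of modulus $\gamma^7$. Let $q=183$.

**Proposition 2** *There are $c_2,\dots,c_q\in(c_1,\mu)$ with the following property. For every $b\in O_\gamma$ there exist $F_2,\dots,F_q\in\mathbb V$ such that the solution of*

$$\dot u^{k+1}=J_k\dot u^k+H_k\dot h^k+b^k,\qquad \dot u^0=0, \tag{15}$$

*with $\dot h^k=\sum_{i=2}^qp^k(c_i)F_i$, belongs to $O_\gamma$.*

*Proof* Let $\mathcal R$ be the space of those $b\in O_\gamma$ for which the solution with $\dot h=0$ lies in $O_\gamma$.

With $\dot h=0$, the equations (15) for $k\ge2$ have a solution $\tilde u$ of order $O(\gamma^k)$ that depends linearly and boundedly on $(b^k)_{k\ge2}$. To obtain it, group the steps by sevens and use the usual Lyapunov-Perron sums. One sums forwards on the spectral subspace of $J_8\cdots J_2$ for moduli below $\gamma^7$, and backwards on the complementary spectral subspace.

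If $\tilde u^2=J_1b^0+b^1$, then $b\in\mathcal R$. Hence $\mathcal R$ is closed and has codimension at most $2\dim\mathbb V=182$. Moreover, every class in $O_\gamma/\mathcal R$ contains a sequence $b$ supported at $k=1$.

For such a $b$ we find an input $\dot h\in o_\gamma$ that gives $\dot u\in O_\gamma$. Take $\dot h^0=\dot h^1=0$, and write $\dot u^k=(\dot X^k,\dot Z^{k-1})$. For $k\ge2$, equation (15) means

$$(\dot Z^{k-1}+\dot\sigma^kI)\circ\bar D^k+\hat\Lambda^k\circ(\dot X^{k+1}-\dot X^k)+\dot X^k\circ\bar Z^k+\bar X^k\circ\dot Z^k=0,$$

$$\dot h^k=\dot Z^k-\mathcal B(\dot X^{k+1}-\dot X^k).$$

Here $-\dot\sigma^{k+1}$ is the entry of $\dot Z^k$ on the copy of $E_0$ that rises at step $k$. Prescribe $\dot X^k=0$ for $k\ge3$. The first equation then determines $\dot Z^k$, and the second defines $\dot h^k$. For $k\ge3$ we get

$$\bar X^k\circ\dot Z^k=-(\dot Z^{k-1}+\dot\sigma^kI)\circ\bar D^k.$$

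So $\dot Z^k$ vanishes on the blocks that rest at step $k$. Since $E_0$ rests just before it rises, $\dot\sigma^{k+1}=(1-\ell)\dot\sigma^k$ for $k\ge4$. By (P), both $\dot Z^k$ and $\dot h^k$ are $O((1-\ell)^k)$, which is $o(\gamma^k)$ by (14).

It follows that the continuous map $\dot h\mapsto(H_k\dot h^k)_k$ sends $o_\gamma$ onto $O_\gamma/\mathcal R$. This quotient has finite dimension. By Lemma 2, it is spanned by the images of the sequences $p(c)F$, with $c\in(c_1,\mu)$ and $F\in\mathbb V$. At most 182 of these images are needed. □

### 5.2 The problem data

Put $c_0=\mu$ and $F_1=0$. The matrices $F=(F_2,\dots,F_q)$ and a small $\varepsilon>0$ remain to be chosen. Sums over $i$ now run from $0$ to $q$. We take $T=\varepsilon^{-4}$ and

$$\mathbf C=\operatorname{diag}(C,\ c_0,\dots,c_q,\ \varepsilon^{-3},\ 0),$$

of order $77+184+2=263$. The last two positions carry the labels $a$ and $s$. On matrices with this block pattern, define

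$$\mathcal P\operatorname{diag}\big(D,(e_i),e_a,e_s\big)=\operatorname{diag}\Big(\mathcal BD+\varepsilon^2\sum e_iF_i,\ \big(\varepsilon^2\langle F_i,D\rangle+\varepsilon^3e_i\big),\ e_a,\ 0\Big).$$

On the orthogonal complement of the pattern, $\mathcal P$ is the identity. For bounded $F$ and small $\varepsilon$, the Schur complement $\varepsilon^3I-O(\varepsilon^4)$ of $\mathcal B$ in the variables $e_i$ is positive definite. So $\mathcal P$ is positive semidefinite, with kernel spanned by the last diagonal position. It is therefore positive definite on traceless matrices.

Suppose that $\mathbf X,\boldsymbol\Lambda\succ0$ have the block pattern. Outside the pattern, (8) and (9) are homogeneous equations with the positive definite operator $L_{\boldsymbol\Lambda+\mathbf X}$. Hence the iteration preserves the pattern. We write

$$\begin{aligned}\mathbf X&=\operatorname{diag}\big(X,(\varepsilon^{-2}w_i),\varepsilon a,\varepsilon^{-4}s\big),& \mathbf D&=\operatorname{diag}\big(D,(\varepsilon^{-2}p_i),\varepsilon p_a,*\big),\\ \mathbf Z&=\operatorname{diag}\big(Z,(c_i+y_i),\varepsilon^{-3}+y_a,y_s\big),& \mathbf D'&=\operatorname{diag}\big(D',(e_i),e_a,*\big),\end{aligned}$$

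and $\boldsymbol\Lambda=\operatorname{diag}(\Lambda,(\lambda_i),\lambda_a,\lambda_s)$. The trace determines the entries $*$, and gives $s=1-\varepsilon^4\operatorname{tr}X-\varepsilon^2\sum w_i-\varepsilon^5a$. The starting point is

$$X^0=\hat X^0,\qquad w_i^0=1,\qquad a^0=\varepsilon^4.$$

The variable $w_0$ will produce the input $-F_0$ at the first step. The variable $w_1$ will guarantee descent, and $w_2,\dots,w_q$ will produce the inputs of Proposition 2. The large cost of $a$ will keep $\rho$ small.

System (8), in which $\zeta=y_s$, reads

$$\begin{aligned}&Z=C+\mathcal BD+\textstyle\sum p_iF_i+y_sI,&&\Lambda\circ D+X\circ Z=0,\\ &y_i=\varepsilon p_i+\varepsilon^2\langle F_i,D\rangle+y_s,&&\lambda_ip_i+w_i(c_i+y_i)=0,\\ &y_a=\varepsilon p_a+y_s,&&p_a+a(\varepsilon^{-3}+y_a)/\lambda_a=0,\\ &sy_s=\varepsilon^2\lambda_s\big(\varepsilon^2\operatorname{tr}D+\textstyle\sum p_i+\varepsilon^3p_a\big).\end{aligned} \tag{16}$$

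With $\zeta'=\varepsilon^4z$, system (9) reads

$$\begin{aligned}&\Lambda\circ D'+X\circ\big(\mathcal BD'+\varepsilon^2\textstyle\sum e_iF_i+\varepsilon^4zI\big)=\Lambda,\\ &\lambda_ie_i+w_i\big(\langle F_i,D'\rangle+\varepsilon e_i+\varepsilon^2z\big)=\lambda_i,\\ &e_a+\varepsilon a(e_a+\varepsilon^4z)/\lambda_a=1,\\ &sz=\lambda_s\big(1+\operatorname{tr}D'+\textstyle\sum e_i+e_a\big).\end{aligned} \tag{17}$$

The scaled slopes of the objective are

$$\chi=-\varepsilon^2d_0^\top\nabla f=-\sum c_ip_i-p_a-\varepsilon^2\langle C,D\rangle,$$

$$\chi'=\varepsilon^3d_1^\top\nabla f=e_a+\varepsilon^3\Big(\langle C,D'\rangle+\sum c_ie_i\Big).$$

The second expression in (6) equals $\varepsilon r$, where $r=(1-\xi)\chi/\chi'$. A unit step with $\rho=\varepsilon r$, followed by a shift of the multiplier, gives

$$\begin{gathered}X^+=X+D+\varepsilon rD',\qquad w_i^+=w_i+p_i+\varepsilon^3re_i,\qquad a^+=a+p_a+re_a,\\ \boldsymbol\Lambda^+=\mathbf Z+(\ell-\lambda_{\min}(Z))I.\end{gathered} \tag{18}$$

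We first solve the recursion (16)–(18). Afterwards we check that the algorithm does make these choices.

### 5.3 Proof of Theorem 1

*The case $\varepsilon=0$.* For $k\ge1$ we have $\lambda_a=\varepsilon^{-3}+y_a^{k-1}+\sigma^k$. So $1/\lambda_a$ and $\varepsilon^{-3}/\lambda_a$ extend smoothly to $\varepsilon=0$, with values 0 and 1. For $k=0$ we have $\lambda_a=\mu$ and $a\varepsilon^{-3}=\varepsilon$. Thus all coefficients of (16) and (17) are smooth at $\varepsilon=0$.

At $\varepsilon=0$ both systems are block triangular. By Proposition 1 they are nonsingular when $(X,\Lambda)$ is near $(\hat X^k,\hat\Lambda^k)$ and the $\lambda_i$ are positive. They give

$$y=0,\quad p_i=-\frac{c_iw_i}{\lambda_i},\quad \chi=a+\sum\frac{c_i^2w_i}{\lambda_i},\quad \chi'=1,\quad a^+=(1-\xi)\chi. \tag{19}$$

The pair $(X,Z)$ follows (13) with $h=\sum p_iF_i$.

Take also $F=0$. Then $p_0^0=-1$, and $w_0^k=0$ for $k\ge1$. Hence $u^k=0$ and $\sigma^k=1$ for all $k\ge1$. Moreover,

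$$p_i^k=p^k(c_i)\quad(k\ge0),\qquad w_i^k=(1-c_i/\mu)(1+c_i)^{1-k}\quad(k\ge1).$$

By (14) and (19), the ratios $\chi^k/w_1^k$ for $k\ge0$, and $a^k/w_1^k$ for $k\ge1$, lie between two positive constants. We call this the *reference solution*.

*Relative coordinates.* For $k\ge1$ we describe the state by

$$\omega=w_1^k,\qquad v_u=u^k/\omega,\qquad v_i=w_i^k/\omega\ \ (i\ne1),\qquad v_a=a^k/\omega,\qquad y^{k-1}.$$

Denote this list by $\mathsf s^k$. The reference solution is bounded in these coordinates.

We claim that the recursion is smooth in them, also at $\omega=0$. Suppose that $u^k$, $w$ and $a$ vanish, while $y^{k-1},F,\varepsilon$ are small but arbitrary. By (11) and Proposition 1, the solution of (16) has $D=\bar D^k$, $Z=\bar Z^k$ and $p_i=p_a=y_s=0$. Then $\chi=r=0$, and $u^{k+1},w^+,a^+$ vanish. Consequently, in the new coordinates each of $\chi,u^{k+1},w^+,a^+$ is $\omega$ times a smooth function. The quotient $\omega^+/\omega$ equals $\gamma$ on the closure of the reference solution. This proves the claim.

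The recursion now has the form

$$\mathsf s^1=\Theta_0(F,\varepsilon),\qquad \mathsf s^{k+1}=\Theta_k(\mathsf s^k,F,\varepsilon)\quad(k\ge1). \tag{20}$$

There are only finitely many different maps $\Theta_k$. Each is smooth near the compact closure of the reference states at which it is used. The residual of (20) is therefore a $C^1$ map, with values in the Banach space of bounded sequences, of a bounded sequence $\mathsf s$ and of $(F,\varepsilon)$.

*The derivative in $(\mathsf s,F)$ is onto.* By (13) and (19), at the reference solution the linearized equations, with an arbitrary bounded right-hand side, can be solved in the following order.

- The variation of $y$ is given directly by the right-hand side.
- Since $v_0=0$ on the reference solution, the variation of $v_0$ obeys a scalar recursion with coefficient $(1+c_1)/(1+\mu)<1$. It is therefore bounded.
- Since $v_u=0$ on the reference solution, the variation of $u^k$ is $w_1^k$ times that of $v_u$. Here $w_1^k$ is a constant times $\gamma^k$. We obtain equation (15), where $b\in O_\gamma$ includes the contribution of $v_0$. Proposition 2 gives a variation of $F$ for which the variation of $v_u$ is bounded.
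- The variations of $\omega,v_2,\dots,v_q,v_a$ obey scalar recursions with coefficients $\gamma$, $(1+c_1)/(1+c_i)$ and $(1-\xi)/\gamma$. These all lie in $(0,1)$. The remaining terms are bounded and involve only variables already treated.

So the derivative is onto. Its kernel has finite dimension, because $F$ determines the whole sequence. We apply the implicit function theorem on a closed complement of the kernel. For all small $\varepsilon>0$, it gives $F(\varepsilon)$ and a solution of (20). As $\varepsilon\to0$, we have $F(\varepsilon)\to0$, and $\mathsf s^k$ tends to the reference solution uniformly in $k$.

*This solution is a run of the algorithm.* Let $\varepsilon>0$ be small. All the following estimates are uniform in $k$.

We have $w_1^1>0$, and $w_1^{k+1}/w_1^k$ is close to $\gamma$ for $k\ge1$. So $w_1^k$ is positive and tends to zero geometrically. By closeness in the relative coordinates, $X^k\succ0$ and $s^k,a^k,\chi^k,\chi'^k,r^k$ are positive. From (16)–(18),

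$$w_i^+=w_i\Big(1-\frac{c_i+y_i+O(\varepsilon^3)}{\lambda_i}\Big)+\varepsilon^3r.$$

The bracket is close to $1/(1+c_i)$ for $k\ge1$, and to $1-c_i/\mu>0$ for $k=0$ and $i\ge1$. For $k=i=0$, system (16) gives $y_0=-\varepsilon+O(\varepsilon^2)$, so the bracket is $\varepsilon/\mu+O(\varepsilon^2)>0$. Thus $\mathbf X^k\succ0$ for all $k$.

Next, completing squares gives

$$\begin{aligned}\beta\|d_0\|^2&=\langle D,\mathcal BD\rangle+2\sum p_i\langle F_i,D\rangle+\varepsilon^{-1}\sum p_i^2+\varepsilon^2p_a^2\\ &\ge\langle D,\mathcal BD\rangle-\varepsilon\sum\langle F_i,D\rangle^2.\end{aligned}$$

Since $D^k$ is close to $\hat D^k\ne0$, this is bounded below by a positive constant independent of $k$ and $\varepsilon$. On the other hand, $d_1^\top\nabla f>0$ and $\varepsilon r=O(\varepsilon)$. So (6) selects $\rho=\varepsilon r$, and

$$d^\top\nabla f=\xi\,d_0^\top\nabla f=-\xi\varepsilon^{-2}\chi<0.$$

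The objective is affine and $\mathbf X^{k+1}\succ0$. Hence $d$ is a feasible direction and Step 2 accepts $t=1$.

The number $\lambda_{\min}(Z)$ is close to $\ell-1<-1/2$, and the additional diagonal entries of $\mathbf Z$ are at least $-O(\varepsilon)$. So Rule 1 gives the multiplier in (18). This proves (i).

Now fix $\varepsilon$. The matrices $\mathbf Z^k$ are bounded and $\boldsymbol\Lambda^k\succeq\min\{\ell,\mu\}I$, so Assumption 6 holds. The coefficient matrices of (16) stay in a compact set of nonsingular matrices. Outside the block pattern, the operators $L_{\boldsymbol\Lambda+\mathbf X}$ are uniformly positive definite. Hence $W^{-1}$ exists and is bounded, which proves (ii).

*The accumulation points.* The relative coordinates are bounded and $w_1^k\to0$. So $u^k$, $w^k$ and $a^k$ tend to zero. The accumulation points are the seven distinct matrices

$$\mathbf X_*^j=\operatorname{diag}\big(\bar X^j,0,\dots,0,\ T-\operatorname{tr}\bar X^j\big),\qquad j=0,\dots,6.$$

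If one of them were stationary, then $(\mathbf C+\zeta I)\mathbf X_*^j=0$ for some $\zeta$. The last diagonal entry gives $\zeta=0$, and the first block then gives $C\bar X^j=0$. This is impossible, because $\bar X^j\succ0$ and $C\ne0$. This proves (iii). □

Every minimizer of (2) is stationary, so $f(x^k)$ decreases to a value above the minimum. The stopping test of [2] requires $\|\nabla f+DG^*\Lambda_0\|=\beta\|d_0\|$ to be below a given tolerance. By (iii) and the second scaling of Section 3.3, this test is never met if $T$ is large enough.

## 6 A sufficient restart test

In the example, $d_0^\top\nabla f$ tends to zero while $d_0$ does not. This can be detected at little cost. Fix $\kappa>0$ and add the following instruction to Step 1, keeping the other restarts.

**(R)** If $W$ is singular or $d_0^\top\nabla f>-\kappa\|d_0\|^2$, carry out the iteration with $\Lambda=I$ instead.

By Theorem 1, this test is insufficient with $\kappa=0$. Any positive $\kappa$ suffices, by the classical spacer step argument [8].

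**Theorem 2** *Let $f$ and $G$ have locally Lipschitz derivatives on $\mathbb R^n$. Suppose that $\Omega_a$ is compact and consists of regular points, that $x^0\in\Omega_a$ with $G(x^0)\prec0$, and that Assumption 7 holds. Then the algorithm with (R) either stops at a stationary point or has a stationary accumulation point. If there are only finitely many restarts, all accumulation points are stationary.*

*Proof* For $G\preceq0$, the equation $G\circ Y=0$ implies $GY=0$, as one sees in an eigenbasis of $G$. By regularity and compactness, there is a constant $M$ with

$$\|Y\|\le M\big(\|DG(x)^*Y\|+\|G(x)\circ Y\|\big),\qquad x\in\Omega_a.$$

With (4), this gives a constant $M'$ such that

$$\|\Lambda_0\|\le M'\big(1+\|d_0\|+\|\Lambda\|\,\|d_0\|\big). \tag{21}$$

If $d_0=0$, then $x$ is stationary by (4). Likewise, the limit of a subsequence is stationary if $d_0\to0$ and $\Lambda$ is bounded along it. Note also that the choice of $\rho$ ensures $d^\top\nabla f\le\xi d_0^\top\nabla f$ whenever $d_0$ is a descent direction.

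Suppose that there are finitely many restarts. Then eventually

$$f(x^k)-f(x^{k+1})\ge0.01\,\eta\xi\kappa\|d_0^k\|^2,$$

so $d_0^k\to0$. In the spectral norm, Rule 1 gives $\|\Lambda^{k+1}\|\le2\|\Lambda_0^k\|+\lambda^I$. Together with (21), this shows that $\Lambda^k$ is bounded. Hence all accumulation points are stationary.

Otherwise, infinitely many iterations use $\Lambda=I$. For $\Lambda=I$, a vector $(d,Y)$ in the kernel of $W$ satisfies $d^\top Bd+\langle Y,L_{-G}Y\rangle=0$. Thus $d=0$, and then $Y=0$ by regularity. By compactness, the solutions of (4) and (5) are bounded at these iterations. By (7) they satisfy $d_0^\top\nabla f\le-\sigma_1\|d_0\|^2$.

Suppose that $\|d_0\|$ is bounded away from zero at these iterations. Then so is $\rho$. With $\bar\Lambda=\Lambda_0+\rho\Lambda_1$, equations (4) and (5) give

$$-G(x+td)=(I-\tfrac t2\bar\Lambda)(-G(x))(I-\tfrac t2\bar\Lambda)+t\rho I+O(t^2).$$

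So both conditions of Step 2 hold on a fixed interval $(0,t_0]$. Each of these iterations then lowers $f$ by a fixed amount, which is impossible on $\Omega_a$. Hence $d_0\to0$ along a convergent subsequence with $\Lambda=I$, and its limit is stationary. □

## 7 Conclusions

The commutativity assumption in the convergence theorem of [2] cannot be replaced by Rule 1 with restarts on bad directions and short steps. This holds for every choice of the parameters, and already for linear problems with a compact feasible set of regular points. The example does not contradict that theorem, but it refutes the assertion that these restarts make the implementation globally convergent. Under the hypotheses of Theorem 2, a quantitative descent test is enough to recover a stationary accumulation point.

The example is large and badly scaled, and its coordinates and starting point are specially chosen. It does not show that the failure is frequent, or that it survives rounding errors. We leave open the smallest order for which a cycle exists, and whether a cycle can attract an open set of starting points.
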